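# OPTIMAL SMOOTHING OF A MANY-VALUED CATEGORICAL COVARIATE IN CONDITIONAL CDF AND QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothing over one unordered covariate with any number of cells, for i.i.d. data and a bounded response. The benchmark is the best estimator that ignores the names of the cells, chosen by an oracle who knows the data distribution. Regret is the excess of integrated mean squared error over this benchmark. The cell probabilities are unrestricted. If the response and the other covariates take a fixed number $K$ of joint values, a convex program attains the minimax regret, which is $n^{-2/(K+2)}$, up to logarithms. Suppose instead that $d$ of these variables, including the response, are continuous, with $\beta$-Hölder within-cell densities bounded away from zero on a cube. There is then a threshold at cell size $(\log n)^{1+2\beta/d}$. On cells of smaller order the minimax regret is $n^{-2\beta/(2\beta+d)+o(1)}$, the rate for estimating a single density from the whole sample. Once cells a sufficiently large multiple of that size are included, it is a power of $1/\log n$. The same rates hold for conditional quantiles under the check loss averaged over levels. The usual categorical kernel can have regret bounded away from zero, however its bandwidth is chosen.

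## 1. INTRODUCTION

Economic data often contain an unordered covariate, such as a firm, school or postal code, that has many levels and few observations per level. A conditional cumulative distribution function (CDF) cannot then be estimated accurately one cell at a time. Li & Racine (2008) borrow observations from other cells through a variant of the kernel of Aitchison & Aitken (1976), and invert the resulting CDF to obtain quantiles.

Much related work concerns the bandwidth of this kernel. It includes Hall, Racine & Li (2004), who studied cross-validation for conditional densities, Li, Lin & Racine (2013), who did so for conditional CDFs, and Li, Li & Li (2021), who treated quantile regression. Kiefer & Racine (2009) related the kernel to hierarchical Bayes models, and Hernández (2026) studied when simple shrinkage is optimal for sparse categorical features. In the standard kernel asymptotics, however, the number of cells is fixed, and smoothing a relevant categorical covariate leaves the leading variance unchanged. That theory does not cover the case which motivates the method. When cells are many and small, what is the best way to pool them, and can it be learned from the data?

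We use the compound decision viewpoint of Robbins (1951). A method that treats the covariate as unordered gives the same answer when the cells are renamed. This is true of the categorical kernel with cross-validated bandwidths, of random effects models, and of clustering the cells by their data. We compare with the best method having this property, chosen with full knowledge of the true distribution.

This benchmark was analyzed by Hannan & Robbins (1955), Greenshtein & Ritov (2009), Han & Niles-Weed (2024) and Liang & Han (2025). For estimating the cell *probabilities*, Orlitsky & Suresh (2015) and Valiant & Valiant (2016) showed that it can be approached uniformly. Han, Niles-Weed, Shen & Wu (2025) obtained the optimal Kullback–Leibler regret for that problem, $n^{-2/3}$ up to logarithms, and theirs is the closest precedent for our discrete result. For unspecified within-cell distributions, Johns (1957) and Ignatiadis, Saha, Sun & Muralidharan (2023) estimate cell means by using replicates as responses, and compare with Bayes rules. We know of no earlier determination of the minimax regret when every cell has its own nonparametric conditional distribution.

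Our results are as follows. (i) When the response and the other covariates take $K$ joint values, the minimax regret is $n^{-2/(K+2)}$ up to logarithms. (ii) With continuous variables and Hölder densities bounded away from zero, the best pooling rule for small cells can be learned at essentially the rate for one density, although every cell may have a different density. (iii) In that model the polynomial rate ends at cell sizes of order $(\log n)^{1+2\beta/d}$, and we find the exact order of the regret beyond that point. (iv) The regret cannot vanish uniformly if a continuous response is unrestricted, or if two unordered covariates both have arbitrarily many levels.

Two lemmas may be of separate interest. Lemma A.2 shows, for arbitrary experiments, that the oracle gains little from looking at other cells unless a cell can be recognized from its own data. Lemma A.4 shows that mixtures of $k$-fold products of smooth densities have essentially the entropy of a single density, up to a factor $\exp(Ck^{d/(2\beta+d)})$.

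Section 2 treats conditional CDFs and Section 3 treats quantiles. Section 4 gives three examples, and Section 5 concludes. The theorems are proved in Appendix A.

## 2. ESTIMATING A CONDITIONAL CDF WITH A MANY-VALUED CATEGORICAL COVARIATE

**2.1. The Benchmark and the Form of the Estimator.** Write $X=(A,W)$, where $A\in\{1,2,\dots\}$ is the unordered covariate and $W$ collects the others. Put $Z=(W,Y)$.

**Condition (C1):** $(A_i,Z_i)$, $i=1,\dots,n+1$, are i.i.d. with law $P$, and $Y\in[0,1]$.

The first $n$ observations form the sample. Let $F(y|x)$ be the conditional CDF, and let $N$ be the number of sample points in cell $A_{n+1}$. The risk on cells of size at most $m$ is
$$R_m(\hat F,P)=E\Big[I(N\le m)\int_0^1\{\hat F(y|X_{n+1})-F(y|X_{n+1})\}^2dy\Big].$$
Taking $m=n$ gives the usual integrated mean squared error.

Call $\hat F(y|a,w)$ *label-free* if it is unchanged when the same bijection is applied to $a$ and to $A_1,\dots,A_n$. Define
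$$\mathrm{Reg}_m(\hat F,P)=R_m(\hat F,P)-\inf_{\tilde F\text{ label-free}}R_m(\tilde F,P),\qquad \mathcal R_m=\inf_{\hat F}\sup_P\mathrm{Reg}_m(\hat F,P).$$
The competitor $\tilde F$ may depend on $P$. In $\mathcal R_m$ the infimum is over all estimators, and the supremum is over the model under discussion.

A label-free estimate at $X_{n+1}$ is a function of $Z_1,\dots,Z_n$, $W_{n+1}$ and the partition of $\{1,\dots,n+1\}$ into cells. The best one is therefore the conditional CDF $F^*$ of $Y_{n+1}$ given these variables.

Let $S_a$ be the sequence of values $Z_i$ observed in cell $a$. For a nonnegative function $\nu(z)$ with integral $|\nu|$, and a sequence $S=(z_1,\dots,z_k)$ of length $|S|=k$, put
$$P_\nu(S)=\frac{e^{-|\nu|}}{k!}\prod_{i=1}^k\nu(z_i),\qquad\text{so that}\qquad \nu(z)P_\nu(S)=(k+1)P_\nu(S,z).\tag{1}$$
Let $p_a=P(A=a)$, let $f_a$ be the density of $Z$ in cell $a$, and set $\nu_a=np_af_a$. If the sample size were Poisson with mean $n$, the $S_a$ would be independent with densities $P_{\nu_a}$.

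We estimate only the sum of these densities, using the criterion
$$\ell(g)=\sum_{a:\,1\le|S_a|\le m+1}\log g(S_a)-\int_{1\le|S|\le m+1}g(S)\,dS.\tag{2}$$
Given $g$, the estimate for a cell with data $S$ is
$$F_g(y|S,w)=\frac{\int_{v\le y}g(S,(w,v))\,dv}{\int g(S,(w,v))\,dv}.\tag{3}$$
Integrals over discrete variables are sums, and a ratio with zero denominator is replaced by a fixed CDF on the set of possible responses. Formula (3) predicts in a cell of size $k$ from the distribution of cells of size $k+1$, an idea due to Good (1953), Robbins (1956) and Johns (1957).

**2.2. Discrete Data.**

**Condition (C2):** $Z$ lies in a known set $\mathcal W\times\mathcal Y$ with a fixed number $K$ of points, where $|\mathcal Y|\ge2$.

Each $\nu$ is now a vector in $[0,\infty)^K$. Take $m=\lceil n^{2/(K+2)}\rceil$ and the grid
$$\Theta=\big\{2^jm^{-1}(i_1^2,\dots,i_K^2):\ n^{-3}\le2^j<8m,\ 1\le i_z\le\lceil\sqrt m\,\rceil\big\},$$
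where $j$ and the $i_z$ are integers. Maximize (2) over $g=\sum_{\nu\in\Theta}\omega_\nu P_\nu$ subject to $\omega_\nu\ge0$ and $\sum\omega_\nu|\nu|\le3n$. This is a convex program of the Kiefer & Wolfowitz (1956) type, with $O(n^{K/(K+2)}\log n)$ variables. Round the weights up to multiples of $n^{-2}$ and call the result $\hat g$.

Let $N_w$ count the points of $S$ with $W=w$. The frequency estimate is the empirical CDF of their responses. Let $[\,\cdot\,]$ denote projection onto the points of $[0,1]$ within $(\log n)/\sqrt{N_w}$ of the frequency estimate at $y$. Set $\hat F(y|a,w)=[F_{\hat g}(y|S_a,w)]$ if $|S_a|\le m$, and use the frequency estimate otherwise. The result is a proper CDF.

**THEOREM 2.1.** *Under (C1) and (C2) there are constants $c,C>0$, depending only on $\mathcal W\times\mathcal Y$, such that for large $n$*
$$c\,n^{-2/(K+2)}(\log n)^{-K/(K+2)}\le\mathcal R_n\le\sup_P\mathrm{Reg}_n(\hat F,P)\le C\,n^{-2/(K+2)}(\log n)^{17}.$$

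**Remark 2.1.** Suppose that $A$ is the only covariate and $Y$ is arbitrary. For a fixed $y$, apply the theorem with $K=2$ to the responses $I(Y_i>y)$. This estimates $F(y|a)$ with mean squared error within $Cn^{-1/2}(\log n)^{17}$ of that of every label-free estimator built from those indicators.

**2.3. Mixed Discrete and Continuous Data.** Now let $Y$ be continuous. Let $W$ consist of $q\ge0$ variables in $[0,1]$ and a discrete part with a fixed finite support. Put $d=q+1$, and take densities of $Z$ with respect to the uniform distribution.

For $\beta>0$ and an integer $L\ge2$, let $\mathcal F(\beta,L)$ be the set of densities $f\ge1/L$ with the following property. In the continuous variables, the derivatives of orders $0$ to $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Condition (C3):** $f_a\in\mathcal F(\beta,L)$ for every cell $a$.

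The estimator uses a list $\mathcal F_1,\mathcal F_2,\dots$ of such classes that contains the true one, and it need not know which one that is. For example, one list covers all rational $\beta$ and all $L$.

Let $\mathcal N_{kij}$ be a smallest $1/j$-net, in Hellinger distance, of the finite mixtures of products $f^{\otimes k}$ with $f\in\mathcal F_i$. Its elements are taken to be such mixtures. On sequences of length $k$, consider the functions $\omega u$ with $u\in\mathcal N_{kij}$ and $\omega,i,j\in\{1,\dots,n\}$. Assign to each the complexity $3\log n+\log|\mathcal N_{kij}|$. Let $g$ consist of one such function for each $k\le m+1$, and let $\Delta(g)$ be the sum of their complexities.

Choose $\hat g$ to maximize $\ell(g)-3\Delta(g)$, breaking ties in a fixed order for each $k$, and put $\hat F(y|a,w)=F_{\hat g}(y|S_a,w)$. The maximization separates over $k$, so the estimate for a given cell does not depend on $m$. Define
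$$r^*=\frac{2\beta}{2\beta+d},\qquad m^*=(\log n)^{1+2\beta/d}.$$

**THEOREM 2.2.** *Under (C1) and (C3), the following hold for large $n$, with constants that do not depend on $n$, $m$ or $P$.*

*(i) For each $r<r^*$ there is $c_r>0$ such that $\sup_P\mathrm{Reg}_m(\hat F,P)\le n^{-r}$ for all $m\le c_rm^*$.*

*(ii) $\mathcal R_m\ge c\,n^{-r^*}$ for every $m\ge1$.*

*(iii) There is $C_0$ such that, whenever $C_0m^*\le m\le n$,*
$$c\,(m^*)^{-2\beta/(2\beta+q)}\le\mathcal R_m\le C\,(m^*)^{-2\beta/(2\beta+q)}.$$

Thus $\mathcal R_m=n^{-r^*+o(1)}$ whenever $1\le m=o(m^*)$. The exponent is that of density estimation in $q+1$ dimensions, although the target is a CDF. The reason is that the responses already seen in a cell act as additional covariates.

The threshold arises because about $m^*$ observations can carry $\log n$ bits of information about a smooth density. That is enough for the oracle to recognize a cell and look up its distribution. The upper bound in (iii) estimates large cells separately and uses knowledge of $\beta$ and $L$.

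## 3. ESTIMATING CONDITIONAL QUANTILE FUNCTIONS

Put $\hat q_\alpha(x)=\inf\{y:\hat F(y|x)\ge\alpha\}$, and let $\rho_\alpha(v)=v\{\alpha-I(v\le0)\}$ be the check function. For any quantile estimator, let $\mathrm{Reg}_{m,\alpha}$ be its value of
$$E\big[I(N\le m)\,\rho_\alpha(Y_{n+1}-\hat q_\alpha(X_{n+1}))\big]$$
minus the smallest value over label-free quantile estimators. The oracle may use a different method at each level.

**THEOREM 3.1.** *(i) Under (C1) and (C3), for each $r<r^*$ there is $c_r>0$ such that, for large $n$ and $m\le c_rm^*$, the quantiles of the estimator of Section 2.3 satisfy*
$$\sup_P\ \sup_{0<\alpha<1}\mathrm{Reg}_{m,\alpha}\le n^{-r}.$$

*(ii) Under (C1), in any model, the minimax value of $\int_0^1\mathrm{Reg}_{m,\alpha}\,d\alpha$ equals $\mathcal R_m/2$. For the quantiles of any proper CDF estimator $\hat F$, this integral equals $\mathrm{Reg}_m(\hat F,P)/2$.*

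The rates and the threshold of Section 2 therefore carry over to the averaged check loss, and they are attained by quantile estimates that do not cross.

## 4. THREE EXAMPLES

**4.1. The Categorical Kernel.** Fix $m_0$ and take $\lfloor n/m_0\rfloor$ equally likely cells, with no other covariate. Let $Y\in\{0,1\}$, with $\theta_a=P(Y=0|A=a)$ equal to $1/4$ for odd $a$ and $3/4$ for even $a$. Let $N_a$ be the size of cell $a$ and $T_a$ its number of zeros. For $y\in[0,1)$, the kernel estimate is
$$\frac{(1-\lambda)T_a+\lambda\sum_bT_b}{(1-\lambda)N_a+\lambda n}.$$
However $\lambda$ depends on the data, this is an affine function of $T_a$ among cells of equal size.

The empirical distribution of $(\theta_a,N_a,T_a)$ converges in probability. In the limit the size is Poisson with mean $m_0$, independent of $\theta$, and $T$ is binomial. At size $k$ the best affine predictor of $\theta$ has mean squared error $3/\{16(3+k)\}$. By Fatou's lemma and Jensen's inequality, the lower limit of the kernel's risk is at least $3/\{16(3+m_0)\}$.

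Choosing between $1/4$ and $3/4$ by majority vote is label-free, and its risk is at most $\frac14E(\sqrt3/2)^N\le\frac14e^{-m_0/8}$. For large $m_0$ the kernel's regret therefore stays bounded away from zero. Its risk exceeds the benchmark by a factor exponential in the mean cell size.

**4.2. A Response without Smoothness.** Keep the same cells. Give each its own two intervals, one in $[0,1/4]$ and one in $[3/4,1]$, disjoint from those of the other cells. Let $Y$ be uniform within each interval, with probability $1/2\pm1/(4\sqrt{m_0})$ on the first. One observation tells the oracle which cell it faces, so its risk is at most $e^{-m_0}$. With independent fair signs, the two-point bound (A.2) gives every estimator an average risk of at least $c/m_0$. Taking $m_0$ large shows that $\mathcal R_n$ does not tend to zero.

**4.3. Two Many-Valued Covariates.** Let $(A,A')$ be uniform on $\{1,\dots,M\}^2$ with $M=\lceil n^{2/3}\rceil$. Let $Y=T(A,A')$ for a table $T$ of independent fair bits. Label-free now means invariant under renaming the levels of each covariate separately.

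The target pair is unseen with probability tending to one, so every estimator has average risk at least $1/4-o(1)$. The oracle can average over the row and column permutations of $T$ that fit the sample. The probability that some fitting permutation has error rate above $\varepsilon$ is at most $(M!)^2e^{-n\varepsilon}$. Its risk is therefore at most $(1+2M\log M)/n\to0$, and the minimax regret is at least $1/4-o(1)$.

## 5. CONCLUSIONS

Under (C2) or (C3), the best way of pooling the cells of one unordered covariate can be learned uniformly over all cell probabilities, and we have found the cost of learning it. With continuous data that cost changes from a power of $n$ to a power of $\log n$ when cells become large enough to be recognized.

The estimator of Section 2.3 searches over very large nets, and we do not have an efficient algorithm for it. We have located the threshold only up to constant factors, and we have not optimized the logarithms in Theorem 2.1.

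## REFERENCES

Aitchison, J. & Aitken, C. G. G. (1976), 'Multivariate binary discrimination by the kernel method', *Biometrika* **63**.

Anari, N. & Rezaei, A. (2019), 'A tight analysis of Bethe approximation for permanent', *Proceedings of FOCS*.

Bachmayr, M., Cohen, A., DeVore, R. & Migliorati, G. (2017), 'Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients', *ESAIM: M2AN* **51**.

Barron, A. R. & Cover, T. M. (1991), 'Minimum complexity density estimation', *IEEE Transactions on Information Theory* **37**.

Good, I. J. (1953), 'The population frequencies of species and the estimation of population parameters', *Biometrika* **40**.

Greenshtein, E. & Ritov, Y. (2009), 'Asymptotic efficiency of simple decisions for the compound decision problem', *IMS Lecture Notes–Monograph Series* **57**.

Hall, P., Racine, J. & Li, Q. (2004), 'Cross-validation and the estimation of conditional probability densities', *Journal of the American Statistical Association* **99**.

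Han, Y. & Niles-Weed, J. (2024), 'Approximate independence of permutation mixtures', arXiv preprint.

Han, Y., Niles-Weed, J., Shen, Y. & Wu, Y. (2025), 'Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation', arXiv preprint.

Hannan, J. F. & Robbins, H. (1955), 'Asymptotic solutions of the compound decision problem for two completely specified distributions', *Annals of Mathematical Statistics* **26**.

Hernández, D. G. (2026), 'When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information', arXiv:2611.37578.

Ignatiadis, N., Saha, S., Sun, D. L. & Muralidharan, O. (2023), 'Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data', *Journal of the American Statistical Association* **118**.

Jiang, W. & Zhang, C.-H. (2009), 'General maximum likelihood empirical Bayes estimation of normal means', *Annals of Statistics* **37**.

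Johns, M. V. (1957), 'Non-parametric empirical Bayes procedures', *Annals of Mathematical Statistics* **28**.

Kiefer, J. & Wolfowitz, J. (1956), 'Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters', *Annals of Mathematical Statistics* **27**.

Kiefer, N. M. & Racine, J. S. (2009), 'The smooth Colonel meets the Reverend', *Journal of Nonparametric Statistics* **21**.

Kolmogorov, A. N. & Tikhomirov, V. M. (1959), '$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces', *Uspekhi Matematicheskikh Nauk* **14**.

Li, D., Li, Q. & Li, Z. (2021), 'Nonparametric quantile regression estimation with mixed discrete and continuous data', *Journal of Business & Economic Statistics* **39**.

Li, Q., Lin, J. & Racine, J. S. (2013), 'Optimal bandwidth selection for nonparametric conditional distribution and quantile functions', *Journal of Business & Economic Statistics* **31**.

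Li, Q. & Racine, J. S. (2008), 'Nonparametric estimation of conditional CDF and quantile functions with mixed categorical and continuous data', *Journal of Business & Economic Statistics* **26**.

Liang, Y. & Han, Y. (2025), 'Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions', arXiv preprint.

Orlitsky, A. & Suresh, A. T. (2015), 'Competitive distribution estimation: why is Good–Turing good', *Advances in Neural Information Processing Systems* **28**.

Polyanskiy, Y. & Wu, Y. (2021), 'Sharp regret bounds for empirical Bayes and compound decision problems', arXiv preprint.

Radhakrishnan, J. (1997), 'An entropy proof of Bregman's theorem', *Journal of Combinatorial Theory, Series A* **77**.

Robbins, H. (1951), 'Asymptotically subminimax solutions of compound statistical decision problems', *Proceedings of the Second Berkeley Symposium*.

Robbins, H. (1956), 'An empirical Bayes approach to statistics', *Proceedings of the Third Berkeley Symposium*.

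Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Valiant, G. & Valiant, P. (2016), 'Instance optimal learning of discrete distributions', *Proceedings of STOC*.

## APPENDIX A: PROOFS OF THEOREMS 2.1, 2.2 AND 3.1

The constants $c,C$ may change from line to line. For finite measures write $H^2(\xi,\xi')=\int(\sqrt{d\xi}-\sqrt{d\xi'})^2$, and let $|\xi|$ be the total mass. The quantity $H^2$ is subadditive under sums of measures and does not increase under a Markov kernel.

We use two standard facts. First, if the $V_a\in[0,B]$ are independent, then $Ee^{V_a/B}\le e^{2EV_a/B}$, so
$$\Pr\Big(\sum V_a>2\sum EV_a+Bt\Big)\le e^{-t}.\tag{A.1}$$
Second, let a fair sign $\sigma$ index the laws of independent observations. Suppose their squared Hellinger distances are each at most one and have sum at most $C$. Then for any vector $v$ in a Hilbert space and any estimator $\hat v$,
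$$E\|\hat v-\sigma v\|^2\ge c\|v\|^2,\tag{A.2}$$
where $c>0$ depends only on $C$ (Tsybakov 2009, Chapter 2).

**Lemma A.1.** *Let $\theta$ take values in $[0,1]$, with averages $\bar\theta,\bar\theta'$ under finite measures $\xi,\xi'$. An average under the zero measure may be any point of $[0,1]$.*

*(i) $|\xi|(\bar\theta-\bar\theta')^2\le10H^2(\xi,\xi')$.*

*(ii) Let $[\,\cdot\,]$ be projection onto a closed subinterval of $[0,1]$ of length $D$, and suppose $\theta$ lies in that interval outside a set $E$. Then*
$$|\xi|(\bar\theta-[\bar\theta'])^2\le C\{D^2H^2(\xi|_{E^c},\xi'|_{E^c})+\xi(E)+\xi'(E)\}.$$

*Proof.* Write $H=H(\xi,\xi')$, and note that $H\ge\big|\sqrt{|\xi|}-\sqrt{|\xi'|}\big|$.

(i) If $|\xi'|>4|\xi|$, then $|\xi|\le H^2$. Otherwise the Cauchy–Schwarz inequality gives
$$|\xi|\,|\bar\theta-\bar\theta'|=\Big|\int(\theta-\bar\theta')\,d(\xi-\xi')\Big|\le H\sqrt{10|\xi|}.$$

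(ii) Let $\tilde\theta,\tilde\theta'$ be the averages of $[\theta]$, with $\tilde\theta'=[\bar\theta']$ if $\xi'=0$. Rescaling (i) gives $|\xi|(\tilde\theta-\tilde\theta')^2\le10D^2H^2$. Also $|\xi|(\bar\theta-\tilde\theta)^2\le\xi(E)$ and $|\tilde\theta'-[\bar\theta']|\le\min\{D,\xi'(E)/|\xi'|\}$. Hence $|\xi|(\tilde\theta'-[\bar\theta'])^2$ is at most $4\xi'(E)$ if $|\xi|\le4|\xi'|$, and at most $4D^2H^2$ otherwise. Finally, $E$ contributes at most $\xi(E)+\xi'(E)$ to $H^2$. □

The next proof adapts the random ordering argument for permanents of Radhakrishnan (1997) and Anari & Rezaei (2019).

**Lemma A.2.** *Let $P_1,\dots,P_M$ be any probability densities, and put $\mathcal I=\int\max_aP_a$. Let $\pi$ be a uniform random permutation and, given $\pi$, let the $S_b\sim P_{\pi(b)}$ be independent. Define*
$$B_b(a)=\Pr(\pi(b)=a\mid S_b),\qquad\mu_b(a)=\Pr(\pi(b)=a\mid S_1,\dots,S_M).$$
*With probability at least $1-2e^{-t}$,*
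$$\sum_bH^2(\mu_b,B_b)\le48(\mathcal I+t)\log(eM).$$

*Proof.* With $g_0=\sum_aP_a$, we have $B_b(a)=P_a(S_b)/g_0(S_b)$. Fix the data. The posterior of $\pi$ is $\mu(\sigma)=Q^{-1}\prod_bB_b(\sigma(b))$, where $Q$ is the normalizing constant. Put $v_b=\min(\mu_b,2B_b)$ and $x_b=2\max_aB_b(a)\ge2/M$.

Draw independent uniform variables $T_b\in[0,1]$. Visit the indices $b$ in decreasing order of $T_b$, giving each an unused label with probability proportional to $v_b$, and stop if this is impossible. A permutation $\sigma$ in the support of $\mu$ is produced with probability
$$\mu_T'(\sigma)=\prod_b\frac{v_b(\sigma(b))}{\sum_{b':T_{b'}\le T_b}v_b(\sigma(b'))}.$$
These probabilities sum to at most one, so $\sum_\sigma\mu\log(\mu_T'/\mu)\le0$. Given $\sigma$ and $T_b=s$, the $b$th denominator has mean at most $x_b+s|v_b|$. Averaging over $T$ and using Jensen's inequality gives
$$\sum_{a,b}\mu_b(a)\log\frac{v_b(a)}{B_b(a)}\le-\log Q+\sum_b\int_0^1\log(x_b+s|v_b|)\,ds.$$
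By concavity, $\log(x+su)\le\log(x+s)+u-1+x/(x+s)$ for $u\ge0$. The $b$th integral is therefore at most
$$-1+(|v_b|-1)+x_b+2x_b\log(1+1/x_b)\le-1+(|v_b|-1)+2x_b\log(eM).$$

Next, $|v_b|-1=\sum_a(v_b-B_b)(a)$, and pointwise
$$\mu_b\log(v_b/B_b)-v_b+B_b\ge(\sqrt{\mu_b}-\sqrt{B_b})^2/6.$$
To see this, put $u=\mu_b/B_b$. Use $u\log u-u+1\ge(\sqrt u-1)^2$ when $u\le2$, and $u\log2-1\ge u/6$ when $u>2$. It follows that
$$\tfrac16\sum_bH^2(\mu_b,B_b)\le-\log Q-M+4\log(eM)\sum_b\max_aB_b(a).$$

The data have density $Q\prod_bg_0(S_b)/M!$, and $\prod_bg_0(S_b)/M^M$ is also a probability density. Thus $E[M!/(M^MQ)]\le1$. Since $M!\ge(M/e)^M$, Markov's inequality gives $-\log Q-M\le t$ with probability at least $1-e^{-t}$.

Given $\pi$, the variables $\max_aB_b(a)\in[0,1]$ are independent, and their means sum to $\mathcal I$. Inequality (A.1) completes the proof. □

The following is a version of the argument of Barron & Cover (1991). In it, integrals and Hellinger distances are over $1\le|S|\le m+1$.

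**Lemma A.3.** *Let finitely many independent sequences $S_a$ have densities with sum $g_0$, and define $\ell$ by (2). Let $\mathcal G$ be a finite set with $\sum_{\mathcal G}e^{-\Delta(g)}\le1$. Fix $g^*\in\mathcal G$ and $\tau\in(0,1]$, and put*
$$D_\tau=\int\{g_0^{1+\tau}(g^*)^{-\tau}-(1+\tau)g_0+\tau g^*\}.$$
*With probability at least $1-2e^{-t}$, every $g\in\mathcal G$ with $\ell(g)-3\Delta(g)\ge\ell(g^*)-3\Delta(g^*)-1$ satisfies*
$$H^2(g_0,g)+\Delta(g)\le3\Delta(g^*)+1+(D_\tau+3t)/\tau.$$
*If $(g_0/g^*)^\tau\le e$, then $D_\tau\le11H^2(g_0,g^*)$.*

*Proof.* For $\phi\ge0$, the expected product of $\phi(S_a)$ over the cells entering (2) is at most $\exp\int(\phi-1)g_0$, because $1+x\le e^x$. Hence
$$Ee^{\{\ell(g)-\ell(g_0)\}/2}\le e^{-H^2(g_0,g)/2},\qquad Ee^{\tau\{\ell(g_0)-\ell(g^*)\}}\le e^{D_\tau}.$$
With the stated probability, therefore, $\ell(g)-\ell(g_0)\le-H^2(g_0,g)+2\Delta(g)+2t$ for all $g$, and $\ell(g_0)-\ell(g^*)\le(D_\tau+t)/\tau$. These two bounds give the first claim.

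For the second, consider $x^{1+\tau}-(1+\tau)x+\tau$. For $x\le4$ it is at most $\tau(x-1)^2\le9(\sqrt x-1)^2$. For $x>4$ with $x^\tau\le e$ it is at most $ex\le4e(\sqrt x-1)^2$. □

The next lemma combines localization with a weighted tensor expansion of the kind used by Bachmayr, Cohen, DeVore & Migliorati (2017).

**Lemma A.4.** *Let $\mathcal F=\mathcal F(\beta,L)$, $k\ge1$ and $J=\lceil k^{d/(2\beta+d)}\rceil$.*

*(i) For $p\ge1$ and $f_1,\dots,f_M\in\mathcal F$, we have $\int\max_af_a^{\otimes k}\le M^{1/p}e^{C_pJ}$.*

*(ii) For $s>d/\beta$ and $\varepsilon\in(0,1]$, the finite mixtures of $\{f^{\otimes k}:f\in\mathcal F\}$ contain a Hellinger $\varepsilon$-net whose cardinality has logarithm at most $\varepsilon^{-s}e^{C_sJ}$.*

*The constants do not depend on $k$, $M$ or $\varepsilon$.*

*Proof.* Put $\gamma=\beta/d$, so that $kJ^{-2\gamma}\le J$. A Hölder ball has sup-norm entropy at most $C\delta^{-1/\gamma}$ at radius $\delta$ (Kolmogorov & Tikhomirov 1959). We may thus split $\mathcal F$ into at most $e^{CJ}$ parts, each within $J^{-\gamma}$ of a center $f_0\in\mathcal F$.

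Fix a part, and let $E_0$ denote expectation under $f_0^{\otimes k}$. For $f$ in the part put $u=f/f_0-1$ and $U=\prod_{i\le k}\{1+u(z_i)\}$. Then $\int uf_0=0$, $\int u^2f_0\le LJ^{-2\gamma}$ and $L^{-2}\le1+u\le L^2$. Taylor's theorem gives, for every real $p$,
$$E_0U^p\le(1+C_pJ^{-2\gamma})^k\le e^{C_pJ}.\tag{A.3}$$
Use $E_0\max_aU_a\le(\sum_aE_0U_a^p)^{1/p}$ and sum over the parts. This proves (i).

For (ii), dyadic piecewise polynomials provide nested spaces $V_j$, of dimension at most $j$, which approximate each $f\in\mathcal F$ within $Cj^{-\gamma}$. Center and orthonormalize the spaces $V_j/f_0$ in $L^2(f_0)$. This gives an orthonormal basis $\phi_0=1,\phi_1,\phi_2,\dots$ in which the coefficients of $u$ satisfy $\sum_{i>j}u_i^2\le Cj^{-2\gamma}$.

Choose $0<\gamma'<\gamma$ and $s'>1/(2\gamma')$. Set $w_0=1$ and $w_j=2\max(1,j/J)^{2\gamma'}$ for $j\ge1$. Summing over dyadic blocks gives $\sum_{j\ge1}w_ju_j^2\le CJ^{-2\gamma}$. Give the basis element $\phi_{j_1}\otimes\dots\otimes\phi_{j_k}$ the weight $w_{j_1}\cdots w_{j_k}$. The weighted sum of squared coefficients of $U$ is
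$$\Big(1+\sum_{j\ge1}w_ju_j^2\Big)^k\le e^{CJ}.$$
By convexity, this bound holds throughout the convex hull $\mathcal U$ of the functions $U$. So does (A.3) for $p<0$.

Discarding the basis elements of weight above $T$ changes a member of $\mathcal U$ by at most $e^{CJ}/T$ in squared $L^2$ norm. What remains is a symmetric function. It therefore lies in a fixed space whose dimension is at most the number of multisets of positive indices with weight at most $T$. That number is at most
$$T^{s'}\prod_{j\ge1}(1-w_j^{-s'})^{-1}\le T^{s'}e^{CJ}.$$
Take $T=e^{CJ}\delta^{-2}$ with $C$ large, and cover a ball of radius $e^{CJ}$ in this space. We obtain an $L^2$ $\delta$-net inside $\mathcal U$ with log-cardinality at most $e^{CJ}\delta^{-2s'}\log(e/\delta)$.

Let $U,U'\in\mathcal U$ be within $\delta$ of each other, and let $p\ge1$. Split according to whether $U\ge\delta^{1/p}$. By (A.3) with exponent $-2p$,
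$$E_0(\sqrt U-\sqrt{U'})^2\le\delta^{2-1/p}+\delta\{E_0I(U<\delta^{1/p})\}^{1/2}\le e^{C_pJ}\delta^{2-1/p}.$$
Choose $\delta$ to make the right side $\varepsilon^2/4$.

A general mixture is a convex combination of one mixture from each part. Approximate each of these by its net, and approximate the vector of weights within $\varepsilon^2/4$ in $\ell_1$. The resulting $\varepsilon$-net has log-cardinality at most $e^{CJ}\varepsilon^{-4s'/(2-1/p)}\log(e/\varepsilon)$. The exponent can be made arbitrarily close to $1/\gamma$, which proves (ii). □

For discrete data, formula (3) and Lemma A.1 would lose a factor equal to the cell size. The last lemma avoids this loss. Inequalities of this type go back to Jiang & Zhang (2009), and Han et al. (2025) use one for Poisson mixtures. We give a direct proof by thinning.

**Lemma A.5.** *Let $G,G'$ be finite measures on $[0,\infty)^K$, and let $g,g'$ be the corresponding mixtures of product Poisson laws on count vectors $s$. Put $h^2=\sum_{s\ne0}(\sqrt g-\sqrt{g'})^2$. Fix a coordinate $z$, and let $\bar\nu_z(s),\bar\nu_z'(s)$ be the posterior means of $\nu_z$. If $x_0\ge\Lambda\ge20$, then*
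$$\sum_{s\ne0,\ s_z\le2x_0}g(s)\min\Big\{\Lambda,\frac{(\bar\nu_z-\bar\nu_z')^2}{x_0}\Big\}\le C\Lambda^7\{h^2+x_0e^{-\Lambda/20}(|G|+|G'|)\}.$$

*Proof.* Put $\tau=(\Lambda x_0)^{-1/2}$. Let $g_t,g_t'$ be the mixtures with $\nu_z$ replaced by $(1-t)\nu_z$. They arise by deleting each count in coordinate $z$ with probability $t$. Deletion never turns the zero vector into a nonzero one, so
$$\sum_{s\ne0}(\sqrt{g_t}-\sqrt{g_t'})^2\le h^2,\qquad0\le t\le\tau.\tag{A.4}$$

Fix $s$ with $x=s_z\le2x_0$. Let $\eta(s)$ be $e^{-\Lambda/20}$ times the mass, under $g+g'$, of the vectors that agree with $s$ outside coordinate $z$. Write $\dot g=g(\bar\nu_z-x)$ for the derivative of $g_t(s)$ at zero, and define $\dot g'$ likewise.

First consider parameters with $|\nu_z-x|>1/\tau$. For these, $|(1-t)\nu_z-x|\ge1/(2\tau)$ on $[0,\tau]$. The Poisson probability of $x$ at mean $\lambda$ is at most $\exp\{-(\lambda-x)^2/(2\max(\lambda,x))\}$. When $|\lambda-x|\ge1/(2\tau)$, this is at most $\exp(-\Lambda\tau|\lambda-x|/10)$. Such parameters therefore contribute at most $\eta$ to $g_t+g_t'$, and at most $\eta$ to $\tau(|\dot g|+|\dot g'|)$.

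For the other parameters, thinning multiplies the probability of $s$ by $(1-t)^xe^{t\nu_z}$. On the complex disc $|t|\le2\tau$ this factor has modulus at most $\exp(|t||\nu_z-x|+x|t|^2)\le e^3$. Its Taylor polynomial of degree $\lceil\Lambda\rceil$ thus has error at most $e^32^{-\Lambda}$ on $[0,\tau]$.

Consequently there is a polynomial $Q$ of that degree such that, on $[0,\tau]$,
$$|g_t-g_t'-Q(t)|\le C\eta,\qquad\tau|\dot g-\dot g'-\dot Q(0)|\le\eta,\qquad g_t+g_t'\le C(g+g'+\eta).$$
The $j$th orthonormal Legendre polynomial on $[0,1]$ has derivative of size $\sqrt{2j+1}\,j(j+1)$ at zero. Expanding $Q$ in this basis gives $\tau^2\dot Q(0)^2\le C\Lambda^6\tau^{-1}\int_0^\tau Q^2$. With $b(s)=\tau^{-1}\int_0^\tau(\sqrt{g_t}-\sqrt{g_t'})^2dt$, we conclude that
$$\tau^2(\dot g-\dot g')^2\le C\Lambda^6(g+g'+\eta)(b+\eta).\tag{A.5}$$

If $g\le\eta$, the summand in the lemma is at most $\Lambda\eta$. If $g'/g\notin[1/4,4]$, it is at most $4\Lambda(\sqrt g-\sqrt{g'})^2$. In the remaining case $\tau|\dot g'|\le g'+\eta\le5g'$, and
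$$\bar\nu_z-\bar\nu_z'=\frac{\dot g-\dot g'}{g}+\frac{\dot g'}{g'}\cdot\frac{g'-g}{g}.$$
Since $1/x_0=\Lambda\tau^2$, (A.5) bounds the summand by $C\Lambda^7(b+\eta)+C\Lambda(\sqrt g-\sqrt{g'})^2$. Now sum over $s$ and use (A.4). □

**A reduction common to both upper bounds.** Take $m$ as in Section 2.2 under (C2), and $m=\lfloor c_rm^*\rfloor$ under (C3). In both cases $m/\log n\to\infty$. Under (C3), let $[\,\cdot\,]$ be the identity. Smaller values of $m$ need no separate argument, because the regret of a label-free estimator is $E[I(N\le m)\int(\hat F-F^*)^2]$.

*Step 1: removing very rare cells.* Let $p$ be the total probability of the cells with $p_a<n^{-4}$. If $p<n^{-4}$, merge them into another cell. Otherwise replace them by $\lfloor pn^4\rfloor$ equally likely cells, each carrying their pooled distribution of $Z$. Both operations preserve (C2) and (C3).

The old and new models can be coupled to give the same $Z_i$ and the same partition of $\{1,\dots,n+1\}$, except with probability $O(n^{-2})$. In the first case, failure requires a rare cell to be observed. In the second, it requires two observations to share a rare cell or one of its replacements. The regret of a label-free estimator is a supremum of differences of expected losses $I(N\le m)\int\{\hat F-I(Y_{n+1}\le y)\}^2dy$, which are bounded functions of these variables. It therefore changes by $O(n^{-2})$. The same holds for the check loss. We may thus assume that every cell has $p_a\ge n^{-4}$.

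*Step 2: a Bayes comparison.* Let $\mathcal A=\{a:|\nu_a|\le4m\}$, which has at most $n^4$ elements. Put $P_a=P_{\nu_a}$ and $g_0=\sum_{\mathcal A}P_a$. Relabel the cells in $\mathcal A$ by a uniform random permutation $\pi$, which changes the risk of no label-free estimator. Let $F^\circ$ be the conditional CDF of $Y_{n+1}$, given the sample and $X_{n+1}$, in this Bayesian model. No estimator has smaller average risk, so
$$\mathrm{Reg}_m(\hat F,P)\le\Gamma:=E\big[I(N\le m)\sup_y(\hat F-F^\circ)^2\big].\tag{A.6}$$

Write $\nu_a(w)=\int\nu_a(w,v)dv$. At any sample size the likelihood of $\pi$ is proportional to $\prod_bP_{\pi(b)}(S_b)$, so its posterior marginals are the $\mu_b$ of Lemma A.2. For $b\in\mathcal A$, $F^\circ(y|b,w)$ is the average of $F(y|a,w)$ with weights $\mu_b(a)\nu_a(w)$. By (1), $F_{g_0}(y|S_b,w)$ is the average with weights $B_b(a)\nu_a(w)$, where $B_b(a)=P_a(S_b)/g_0(S_b)$.

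The cells in $\mathcal A$ therefore contribute at most $2E(T_1+T_2)/n$ to $\Gamma$, where
$$T_1=\sum_{b\in\mathcal A}I(|S_b|\le m)\int\sum_a\mu_b(a)\nu_a(w)\sup_y(F^\circ-[F_{g_0}])^2dw,$$
$$T_2=\sum_{a\in\mathcal A}V_a(\hat g),\qquad V_a(g)=I(|S_a|\le m)\int\nu_a(w)\sup_y([F_g]-[F_{g_0}])^2(y|S_a,w)\,dw.$$
In $T_2$ we have taken $\pi$ to be the identity, which is allowed because $\hat g$ ignores labels. Both $T_1$ and $T_2$ lie in $[0,n]$.

*Step 3: Poisson sampling.* A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. Hence an event of probability $O(n^{-2})$ under Poisson sampling has probability $O(n^{-3/2})$ in the original model.

Under Poisson sampling, the probability that some cell outside $\mathcal A$ has at most $m+1$ points is at most $ne^{-m/2}$. Off that event such cells affect neither (2) nor $\Gamma$. So if $T_1+T_2\le v$ with probability $1-O(n^{-2})$ under Poisson sampling, then $\Gamma\le C(v+1)/n$. From now on we work under Poisson sampling, take $t=2\log n$, and state bounds that hold with this probability.

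**Proof of the upper bound in Theorem 2.1.** Let $\Lambda=(\log n)^2$. Let $\mathcal G$ consist of the mixtures on $\Theta$ whose weights are multiples of $n^{-2}$ and satisfy $\sum\omega_\nu|\nu|\le4n$. Their total weight is at most $4n^5$. Since $m^{K/2}\le Cn/m$, the constant complexity $\Delta=\log|\mathcal G|$ is at most $C(n/m)(\log n)^2$. For large $n$, the rounding step lands in $\mathcal G$ and lowers $\ell$ by at most one.

For $a\in\mathcal A$ choose $j$ with $|\nu_a|\le2^j<2|\nu_a|$. Round each coordinate of $\nu_a$ up to the grid at that scale, obtaining $\nu_a'\in\Theta$. The square root of each coordinate increases by at most $(2|\nu_a|/m)^{1/2}$. Thus $|\nu_a'|\le3|\nu_a|$ for large $n$, and
$$\int\frac{(P_a-P_{\nu_a'})^2}{P_{\nu_a'}}=\exp\Big\{\sum_z\frac{(\nu_{az}-\nu_{az}')^2}{\nu_{az}'}\Big\}-1\le e^{8K|\nu_a|/m}-1\le C|\nu_a|/m.$$
The mixture $g^*=\sum_aP_{\nu_a'}$ is feasible and belongs to $\mathcal G$. By subadditivity of the $\chi^2$ distance, $D_1\le Cn/m$. Apply Lemma A.3 with $\tau=1$. Sequences longer than $m+1$ have mass at most $5n/m$ under $g_0+\hat g$. Hence, summing over all nonempty sequences,
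$$h^2(g_0,\hat g)\le C(n/m)(\log n)^2.\tag{A.7}$$

Call $a$ *plausible* for $S$ if, for all $w$ and $y$, the value $F(y|a,w)$ lies in the interval defining $[\,\cdot\,]$ and
$$N_w/2-\Lambda\le\nu_a(w)\le2N_w+\Lambda.$$
Hoeffding's inequality and the Poisson Chernoff bounds show that $a$ is implausible for $S\sim P_a$ with probability at most $Ce^{-\Lambda/2}$. For plausible $a$, the length $D$ of the interval satisfies $\nu_a(w)D^2\le9\Lambda$.

*The term $T_1$.* Lemma A.1(ii), applied to each of the finitely many relevant pairs $(w,y)$, gives
$$T_1\le C\Lambda\sum_bH^2(\mu_b,B_b)+C\sum_b\ \sum_{a\text{ implausible for }S_b}\{\mu_b(a)+B_b(a)\}|\nu_a|.$$
The last term has mean at most $Cne^{-\Lambda/2}$, so it is at most one with the required probability. Stirling's formula and the Poisson tail bound give $\sum_x\sup_{\lambda\le4m}e^{-\lambda}\lambda^x/x!\le C\sqrt m$. Thus $\mathcal I\le Cm^{K/2}$, and Lemma A.2 gives $T_1\le C(n/m)(\log n)^3$.

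*The term $T_2$.* Let $V_a'(g)$ equal $V_a(g)$ when $a$ is plausible for $S_a$, and zero otherwise. The two agree for all $a$ with the required probability, and $V_a'\le9K\Lambda$.

Pass from sequences to count vectors $s$, which preserves Hellinger distances between mixtures. For fixed $g\in\mathcal G$,
$$\sum_aEV_a'(g)=\sum_{|s|\le m}\sum_w\kappa(s,w)\sup_y([F_g]-[F_{g_0}])^2,\qquad\kappa(s,w)=\sum_{a\text{ plausible}}\nu_a(w)P_a(s).$$
We divide the terms into three groups. In each, $z$ ranges over the points with covariate value $w$, and $e_z$ is a unit vector.

(a) Suppose $N_w\le8\Lambda$. Apply Lemma A.1(i) to the measures $z\mapsto(s_z+1)g_0(s+e_z)$ and $z\mapsto(s_z+1)g(s+e_z)$. The first has mass at least $\kappa(s,w)$. These terms total at most $C\Lambda h^2(g_0,g)$.

(b) Suppose $N_w>8\Lambda$ and implausible cells supply at least half of $g_0(s)$. These terms total at most $Cmn^4e^{-\Lambda/2}\le1$.

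(c) In the remaining case, plausible cells have $N_w/4\le\nu_a(w)\le3N_w$. So $\kappa\le3N_wg_0(s)$, and the posterior means under $g_0$ satisfy $\sum_z\bar\nu_z\ge N_w/8$. Let $\bar\nu_z'$ be the posterior means under $g$. By (1) and (3),
$$|F_g-F_{g_0}|\le\sum_z|\bar\nu_z-\bar\nu_z'|\Big/\sum_z\bar\nu_z.$$
Since $D^2\le4\Lambda/N_w$, the term is at most $C\sum_zg_0(s)\min\{\Lambda,(\bar\nu_z-\bar\nu_z')^2/N_w\}$. Split the range of $N_w$ into $O(\log n)$ blocks $(x_0,2x_0]$ and apply Lemma A.5 to each.

Altogether $\sum_aEV_a'(g)\le C\Lambda^7(\log n)\{h^2(g_0,g)+1\}$. By (A.1), a union bound over $\mathcal G$, and (A.7), we get $T_2\le C(n/m)(\log n)^{17}$. Hence $\Gamma\le C(\log n)^{17}/m$.

Finally, given a cell size $k>m$, the frequency estimator has risk at most $2K/(k+1)$. This follows from $E\{1+\mathrm{Bin}(k,p)\}^{-1}\le1/\{(k+1)p\}$. Adding it to the regret on small cells proves the bound. □

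**Proof of Theorem 2.2(i).** Put $\Xi=\exp(Cm^{d/(2\beta+d)})$, with $C$ independent of $c_r$. Apply Lemma A.4(i) to each length $k\le12m$. Longer sequences have total mass at most $n^4e^{-5m}\le1$. Thus $\mathcal I\le Cm\,n^{4/p}\Xi$. By Lemmas A.1(i) and A.2,
$$T_1\le40m\sum_bH^2(\mu_b,B_b)\le(\log n)^Cn^{4/p}\Xi.$$

On sequences of length $k$, $g_0$ is a number $\omega_k$ times a mixture of products $f_a^{\otimes k}$, and $\sum_{k\ge1}\omega_k\le n$. Fix $s>d/\beta$ and $j=\lceil n^{1/(2+s)}\rceil$. Form $g^*$ by rounding each $\omega_k$ up to a positive integer and replacing each mixture by its nearest point in the $1/j$-net for the true class. For large $n$ this is one of the candidates. By Lemma A.4(ii),
$$H^2(g_0,g^*)\le2nj^{-2}+2(m+1),\qquad\Delta(g^*)\le(m+1)(3\log n+j^s\Xi).$$
Also $g_0/g^*\le L^{2(m+1)}$. Lemma A.3 with $1/\tau=2(m+1)\log L$ gives
$$H^2(g_0,\hat g)+\Delta(\hat g)\le(\log n)^Cn^{s/(2+s)}\Xi.$$

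For fixed $g$, apply Lemma A.1(i) to the measures $(|S|+1)g_0(S,(w,v))dv$ and $(|S|+1)g(S,(w,v))dv$. By (1), this gives $\sum_aEV_a(g)\le10(m+1)H^2(g_0,g)$. Since $V_a\le4m$, inequality (A.1) and a union bound with weights $e^{-\Delta(g)}$ give
$$T_2\le20(m+1)H^2(g_0,\hat g)+4m\{\Delta(\hat g)+t\}.$$
Choose $s$ with $2/(2+s)>r$, and then $p$ with $4/p\le s/(2+s)$. We obtain $\Gamma\le(\log n)^Cn^{-2/(2+s)}\Xi$. Because $\log\Xi\le Cc_r^{d/(2\beta+d)}\log n$, a small enough $c_r$ gives $\Gamma=o(n^{-r})$. □

**Proof of the lower bound in Theorem 2.1.** Let $M=\lfloor\{n/(C_1\log n)\}^{K/(K+2)}\rfloor$. Choose distinct points $\theta_1,\dots,\theta_M$ on a grid of spacing $M^{-1/K}$ in $[1,2]^K$. Put $m_0=n/\sum_{a,z}\theta_{az}$, which has order $n/M$. Take two values $z_1,z_2$ of $Z$ with the same $w$ and different responses. For independent fair signs $\sigma_a$ set
$$\nu_a=m_0\theta_a+\sigma_a\sqrt{m_0}\,(e_{z_1}-e_{z_2}).$$
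The law of $X$ does not depend on the signs.

If $C_1$ is large, the grid spacing is a large multiple of $\sqrt{(\log n)/m_0}$. By Bernstein's inequality, the nearest point $m_0\theta_a$ to a cell's count vector identifies the cell, except with probability $1/n$. The oracle's risk is thus at most $1/n$.

Changing $\sigma_a$ moves the law of one observation by $O(1/n)$ in squared Hellinger distance. It moves $F(y|a,w)$ by an amount of order $m_0^{-1/2}$ on a fixed interval of $y$. By (A.2), summed over cells, every estimator has average risk at least $c/m_0\ge cM/n$. This gives the stated bound. □

For the remaining lower bounds, divide $[0,1]^q\times[0,1/2]$ into a regular grid of $J$ boxes. On box $l$ place a rescaled smooth bump $\psi_l$, of height $cJ^{-\beta/d}$, whose integral in $y$ vanishes for each $w$. Then $\int\psi_l^2$ has order $J^{-1-2\beta/d}$. Let $\varphi\ne0$ be a fixed small smooth function supported in $[1/2,1]$ with integral zero, and put $\Phi(y)=\int_0^y\varphi$. With small enough constants, the densities below satisfy (C3), lie between $1/2$ and $3/2$, and make $W$ uniform.

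**Proof of Theorem 2.2(ii).** We pass to independent random cell types, as in Polyanskiy & Wu (2021). Take $n$ equally likely cells and $J$ of order $n^{d/(2\beta+d)}$. Let
$$f_a=1+\epsilon_au_\sigma,\qquad u_\sigma=\varphi+\sum_l\sigma_l\psi_l,$$
where all the $\epsilon_a$ and $\sigma_l$ are independent fair signs. Given $\sigma$, the Bayes estimator $F^\sigma$ uses only the target cell and is label-free. Hence the average regret of any $\hat F$ is at least $E[I(N=1)\int(\hat F-F^\sigma)^2]$.

If the target cell contains the single point $Z'$, then $F^\sigma=y+u_\sigma(Z')\Phi(y)$ for $y\ge1/2$. Suppose $Z'$ lies in box $l$, so that $u_\sigma(Z')=\sigma_l\psi_l(Z')$. Condition on the labels, the $\epsilon_a$, the other signs, $W_{n+1}$ and $Z'$. Each value of $\sigma_l$ then has probability at least $1/4$. The squared Hellinger distances of the remaining observations sum to $O(nJ^{-1-2\beta/d})=O(1)$. By (A.2), the conditional loss is at least $c\,\psi_l(Z')^2$.

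Finally, $Z'$ is uniform and $\Pr(N=1)\ge1/e$. Summing over $l$ gives the lower bound $cJ^{-2\beta/d}$, which has order $n^{-r^*}$. □

**Proof of Theorem 2.2(iii).** Take $m_0=C_1m^*$ and $M=\lfloor n/m_0\rfloor$ equally likely cells. Choose $J$ of order $\log n$ with $2^{J/8}\ge n$. The Varshamov–Gilbert bound supplies $M$ sign vectors $\zeta_a$ that differ pairwise in at least $J/8$ places (Tsybakov 2009, Lemma 2.9).

Divide $[0,1]^q$ into cubes whose side $b$ has order $m_0^{-1/(2\beta+q)}$, and place a smooth bump $\chi_j$ of height $cb^\beta$ on each. If $q=0$, use one constant of that size. For independent fair signs $\sigma_{aj}$ set
$$f_a=1+\sum_l\zeta_{al}\psi_l+\varphi(y)\sum_j\sigma_{aj}\chi_j(w).$$
Distinct cells are at squared Hellinger distance at least $cJ^{-2\beta/d}$. Maximum likelihood among the $M$ densities therefore misidentifies the target cell with probability at most $M\exp(-cm_0J^{-2\beta/d})$. For large $C_1$ this is at most $1/n$, and so is the oracle's risk.

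Now condition on the labels. With probability at least $1/2$ the target cell has at most $4m_0$ points. Changing one of its signs then gives squared Hellinger distances with sum $O(m_0b^{2\beta+q})=O(1)$. By (A.2), summed over $j$, every estimator has average risk at least $cb^{2\beta}$ when $m\ge4m_0$. This proves the lower bound.

For the upper bound, use part (i) with $r=r^*/2$ and $c_r\le C_0$ on cells of size at most $c_rm^*$. In a larger cell of size $k$, estimate $u_y(w)=\int_0^yf_a(w,v)dv$ by an orthogonal series of piecewise polynomials in $w$, with a number of terms of order $k^{q/(2\beta+q)}$. The integrated variance and squared bias are both $O(k^{-2\beta/(2\beta+q)})$, uniformly in $y$. The estimate $\hat u_y/\max(\hat u_1,1/L)$ differs from $F(y|a,w)$ by at most $L(|\hat u_y-u_y|+|\hat u_1-u_1|)$. Large cells therefore add at most $C(m^*)^{-2\beta/(2\beta+q)}$ to the regret. □

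**Proof of Theorem 3.1.** (i) The comparison in Step 2 also applies to the check loss, for which the Bayes rule is the quantile $q_\alpha^\circ$ of $F^\circ$. This CDF has density at least $L^{-2}$ on $[0,1]$, and $\hat F(\hat q_\alpha)=\alpha$. The conditional excess loss is therefore
$$\int_{q_\alpha^\circ}^{\hat q_\alpha}\{F^\circ(y)-\alpha\}dy\le L^2\{F^\circ(\hat q_\alpha)-\alpha\}^2\le L^2\sup_y(\hat F-F^\circ)^2.$$
Hence $\mathrm{Reg}_{m,\alpha}\le L^2\Gamma+O(n^{-2})=o(n^{-r})$, uniformly in $\alpha$.

(ii) Truncating a quantile estimate to $[0,1]$ cannot increase its loss. For $v,q_\alpha\in[0,1]$,
$$\rho_\alpha(v-q_\alpha)=\int_0^1\{I(q_\alpha\le y)-I(v\le y)\}\{\alpha-I(v\le y)\}dy.$$
Put $\tilde F(y)=\int_0^1I(q_\alpha\le y)d\alpha$. Then $\int_0^1\alpha I(q_\alpha\le y)d\alpha\ge\tilde F(y)^2/2$, so
$$\int_0^1\rho_\alpha(v-q_\alpha)d\alpha\ge\frac12\int_0^1\{\tilde F(y)-I(v\le y)\}^2dy,$$
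with equality when $q_\alpha$ is nondecreasing in $\alpha$.

The quantiles of $F^*$ are the best label-free estimators at every level, so equality holds for the oracle. Thus every family of quantile estimators has integrated regret at least half the regret of the associated $\tilde F$, with equality for the quantiles of a proper CDF. Projecting an arbitrary CDF estimator onto the proper CDFs in $L^2[0,1]$ cannot increase its risk. Both claims follow. □
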